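# Which linear temporal logic specifications have a converse Lyapunov theorem for hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the linear temporal logic formulae whose satisfaction by a hybrid system can always be proved with a Lyapunov function. The systems satisfy the hybrid basic conditions, generate one observation per jump, and jump infinitely often along every maximal solution. Satisfaction is required from all initial conditions. On compact state spaces, satisfaction of $\varphi$ always yields a smooth Lyapunov function, and always survives small perturbations, exactly when $\square\varphi$ is equivalent to $\square\psi$ with $\psi$ syntactically co-safe. If unbounded state spaces are allowed, only the recurrence formulae $\square\lozenge\psi$ remain, possibly with some observations forbidden. For every other formula we construct a system that satisfies it, loses it under arbitrarily small perturbations, and has no certificate made of closed invariant sets and continuous ranking functions. More generally, we characterize the consequences of an arbitrary formula that are always certifiable and robust. All these conditions are decidable.

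## I. Introduction

Linear temporal logic (LTL, see [5]) describes tasks that a plant must carry out over an infinite horizon. Lyapunov-like functions can prove that such a task is accomplished without discretizing the plant. Bisoffi and Dimarogonas [1] did so for linear plants with output feedback. They recast acceptance by a Büchi automaton as recurrence of an open, unbounded set for a hybrid system [2], and gave sufficient Lyapunov conditions for this recurrence.

For hybrid systems satisfying mild regularity conditions, asymptotic stability of a compact set [4] and recurrence of an open, bounded set [3] have two further properties. They imply the existence of a smooth Lyapunov function, so the method loses nothing. They also persist under small perturbations, so robustness needs no separate analysis. The link found in [1] raises the question of which LTL formulae share these properties. Not all do, as the classical gap between attractivity and stability suggests.

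In this work we answer this question for hybrid systems that generate observations at jumps, keep jumping forever, and are to satisfy the formula from every initial condition. Let $\psi$ range over syntactically co-safe formulae and $A$ over sets of observations. A formula $\varphi$ has the two properties

- for all compact systems if and only if $\square\varphi\equiv\square\psi$ for some $\psi$;
- for all systems in Euclidean space if and only if $\square\varphi\equiv\square A\wedge\square\lozenge\psi$ for some $A$ and $\psi$.

Thus, on unbounded state spaces such as those of [1], recurrence is essentially the only specification with a converse Lyapunov theorem. Both classes are smaller than the class of deterministic Büchi properties, which is also called "recurrence" in [14]. Even the safety formula "after $o_1$, never $o_2$" lies outside them.

Sufficient certificates for temporal formulae appear in [6]–[8], and robustness over an infinite horizon is left as future work in [7]. The completeness results in [9], [10] start from a system that is already robustly correct. The complete proof rules in [11] and, for stochastic systems, in [12], [13] do not require continuous certificates. To our knowledge, the formulae for which nominal correctness alone gives a continuous certificate had not been identified.

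Our main contribution is a pair of interpolation theorems that contain the classification above (Theorems 1 and 2). Satisfaction of $\varphi$ always yields a certificate for $\varphi'$, or robust satisfaction of $\varphi'$, exactly when a formula of the corresponding class lies between $\square\varphi$ and $\varphi'$. Sufficiency is a short reduction to [4], in the spirit of [3]. The work lies in necessity, where the absence of an interpolant has to be turned into a dynamical system. We use Simon's factorization theorem [17], [18], an iteration operator modelled on those for distance automata [19], and a labelled version of Auslander's prolongations [20]. Related separation problems are solved in [15] for deterministic Büchi languages and in [16], by saturation, for first-order logic.

Section II sets up the systems and the logic. Section III defines certificates and proves their existence for the two classes. Section IV constructs the counterexamples and states the main results. Section V gives examples. The proofs are collected in the appendix.

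*Notation:* $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\mathbb I_S$ is the indicator function of $S$. For a finite set $O$, the sets $O^*$, $O^+$, $O^\omega$ contain the finite, nonempty finite, and infinite words. For $w=w_0w_1\cdots$ we write $w[p,q):=w_p\cdots w_{q-1}$ and call $p$, $q$ positions.

## II. Preliminaries

Fix a finite set $O$ of observations. We consider hybrid systems whose jumps carry observations:
$$
\mathcal H:\quad \dot x\in F(x),\ \ x\in C;\qquad x^+\in G_o(x),\ \ x\in D_o,\ \ o\in O. \tag{1}
$$
Here $x\in\mathbb R^n$, $D:=\bigcup_oD_o$, and solutions are defined as in [2]. We call $\mathcal H$ *compact* if $C\cup D$ is compact. Every nominal system in this paper satisfies the next assumption.

**Assumption 1.** (a) The sets $C$ and $D_o$ are closed. On these sets, $F$ and $G_o$ have nonempty values and closed graphs and are locally bounded, and $F$ has convex values. (b) Every maximal solution has infinitely many jumps.

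Part (a) consists of the hybrid basic conditions [2, Assumption 6.5]. Part (b) makes solutions produce infinite words. The closed loop of [1] satisfies both parts, see [1, Lemma 5].

A solution *generates* $w\in O^\omega$ if it jumps infinitely often and, for each $j$, its jump number $j$ goes from some $x\in D_{w_j}$ to a point of $G_{w_j}(x)$. We write $\mathcal H\models\varphi$ if all generated words satisfy $\varphi$. Tails of solutions are solutions, so $\mathcal H\models\varphi$ if and only if $\mathcal H\models\square\varphi$.

For a continuous $\rho:\mathbb R^n\to\mathbb R_{>0}$, let $B_x:=\mathbb B(x,\rho(x))$. Following [2, Def. 6.27], the perturbed system $\mathcal H_\rho$ can flow where $B_x$ meets $C$ and can generate $o$ where $B_x$ meets $D_o$, with
$$
\dot x\in\overline{\mathrm{co}}\,F(B_x\cap C)+\mathbb B(0,\rho(x)),\qquad x^+\in\bigcup_{g\in G_o(B_x\cap D_o)}B_g. \tag{2}
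$$
We say that $\mathcal H$ satisfies $\varphi$ *robustly* if $\mathcal H_\rho\models\varphi$ for some $\rho$.

LTL formulae are interpreted over $O^\omega$, with the operators next $\bigcirc$, until $\mathcal U$, eventually $\lozenge$ and always $\square$. A set $A\subset O$ also denotes the disjunction of its elements. We write $\varphi\models\varphi'$ if every word satisfying $\varphi$ satisfies $\varphi'$. A formula is *syntactically co-safe* (sc-LTL) if it is built from Boolean combinations of observations using $\wedge,\vee,\bigcirc,\mathcal U,\lozenge$.

A *monitor* is a complete deterministic automaton $(S,s_0,O,\delta,S_{\rm f})$ with finite $S\subset\mathbb N$ and $\delta(S_{\rm f},O)\subset S_{\rm f}$. It accepts an infinite word if its run reaches $S_{\rm f}$. Every sc-LTL formula has a monitor accepting exactly its models [24].

We use three further published results.

**Fact 1** ([4], see also [2, Ch. 7]). Let a compact set $\mathcal K$ be locally pre-asymptotically stable for a system satisfying the hybrid basic conditions. Let $\Omega$ be the set of points from which all solutions are bounded and all complete solutions converge to $\mathcal K$. Then $\Omega$ is open and forward invariant. There is a smooth $\Lambda:\Omega\to\mathbb R_{\ge0}$, vanishing only on $\mathcal K$ and with compact sublevel sets, such that $\langle\nabla\Lambda,f\rangle\le-\Lambda$ for all flow directions $f$ in $\Omega$, and $\Lambda(g)\le\exp(-1)\Lambda(x)$ for all jumps from $x\in\Omega$ to $g$.

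**Fact 2** ([21]–[23]). Given finitely many LTL formulae, one can compute a morphism $h$ from $O^+$ onto a finite aperiodic semigroup $M$ that *recognizes* them. This means that $u_0u_1\cdots$ and $u_0'u_1'\cdots$ agree on each of the formulae whenever $h(u_i)=h(u_i')$ for all $i$. Moreover, any finite union of languages $h^{-1}(\mu_1)\cdots h^{-1}(\mu_k)O^\omega$ is first-order definable and co-safe, and hence is defined by a computable sc-LTL formula.

A *split of height $N$* assigns a level in $\{1,\dots,N\}$ to each position of a word. Two positions are in the same *class* if they have the same level and no position between them has a higher level. The split is *Ramsey* if each class has an idempotent $e\in M$ with $h(w[p,q))=e$ for all $p<q$ in the class.

**Fact 3** ([17], [18]). With $N:=|M|$, every finite word has a Ramsey split of height $N$.

Ramsey splits restrict to Ramsey splits of factors and suffixes. By König's lemma, Fact 3 extends to infinite words.

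## III. Certificates for a formula and recurrence

We introduce a narrow and a broad notion of certificate. Existence will be proved for the narrow one and nonexistence for the broad one.

**Definition 1.** A *recurrence Lyapunov function* for $\mathcal H$ consists of a monitor, a level $c\in(0,\infty]$ and smooth functions $V_s:\mathbb R^n\to\mathbb R_{\ge0}$, $s\in S$. We require $V_{s_0}<c$ on $C\cup D$ and, whenever $s\notin S_{\rm f}$ and $V_s(x)\le c$,
$$
\begin{aligned}
\langle\nabla V_s(x),f\rangle&\le-1 &&\text{if } x\in C,\ f\in F(x),\\
V_{\delta(s,o)}(g)-V_s(x)&\le-1 &&\text{if } x\in D_o,\ g\in G_o(x).
\end{aligned}\tag{3}
$$
It is *global* if $c=\infty$ and each $V_s$ is radially unbounded. It *certifies* $\varphi'$ if $\varphi'$ holds for every word over $O_{\mathcal H}:=\{o:D_o\ne\emptyset\}$ all of whose suffixes the monitor accepts.

In the global case, (3) is the decrease condition of [1], [3] outside the unbounded set $S_{\rm f}\times\mathbb R^n$, for the product of the monitor and $\mathcal H$.

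**Definition 2.** A *continuous certificate* for $\varphi'$ consists of a nondeterministic Büchi automaton $(Q,Q_0,O,\Delta,Q_{\rm f})$ accepting every word that violates $\varphi'$, closed sets $P_q\subset\mathbb R^n$, and continuous functions $W_q:P_q\to\mathbb R_{\ge0}$, such that:

1. $C\cup D\subset P_q$ for $q\in Q_0$.
2. Flows starting in $P_q$ stay in $P_q$, and $W_q$ does not increase along them.
3. If $q'\in\Delta(q,o)$, $x\in P_q\cap D_o$ and $g\in G_o(x)$, then $g\in P_{q'}$. If in addition $q$ and $q'$ are in the same strongly connected component, then $W_{q'}(g)\le W_q(x)-\mathbb I_{Q_{\rm f}}(q)$.

This is the usual proof rule with invariants and ranking functions (cf. [11]), with regularity added. It implies $\mathcal H\models\varphi'$, since $W$ would become negative along an accepting run. The automaton may depend on $\mathcal H$, and no margin is asked of the invariants.

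**Lemma 1.** Let $\mathcal H$ have a recurrence Lyapunov function certifying $\varphi'$, and let $\mathcal H$ be compact or $c=\infty$. Then $\mathcal H$ satisfies $\varphi'$ robustly and has a continuous certificate for $\varphi'$.

**Proposition 1.** Let $\psi$ be an sc-LTL formula.

(a) If $\mathcal H$ is compact and $\mathcal H\models\square\psi$, then $\mathcal H$ has a recurrence Lyapunov function certifying $\square\psi$.

(b) If $\mathcal H\models\square A\wedge\square\lozenge\psi$, then $\mathcal H$ has a global recurrence Lyapunov function certifying this formula.

In both cases the monitor depends only on $\psi$.

## IV. Formulae with a converse Lyapunov theorem

Fix LTL formulae $\varphi$ and $\varphi'$. Let $L$ be the set of models of $\square\varphi$, which is closed under taking suffixes. Let $h:O^+\to M$ recognize $\square\varphi$ and $\varphi'$.

### A. Interpolants and obstructions

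The *type* of $w\in O^\omega$ is the set $\{u\in O^*:uw\in L\}$. Since $h$ recognizes $L$, there are finitely many types, and we let $K$ be their number. A type is *good* if its words belong to $L$.

If $w$ has type $\tau$, the type of $uw$ depends only on $h(u)$ and $\tau$, and we denote it by $h(u)\tau$. The empty word acts as the identity. If $\mu\tau$ is good, so is $\tau$. For an idempotent $e$, all words $v_1v_2\cdots$ with $h(v_i)=e$ have the same type $e^\omega$, and $e\,e^\omega=e^\omega$.

For $m\ge1$, let $\psi_m$ be an sc-LTL formula (Fact 2) for the words that have a prefix
$$
uv_1\cdots v_m,\qquad u\in O^*,\quad h(v_1)=\dots=h(v_m)=e=e^2,\quad h(u)e^\omega\text{ good}. \tag{4}
$$
By Ramsey's theorem, every infinite word factors as $uv_1v_2\cdots$ with all $h(v_i)$ equal to one idempotent. Hence $\square\varphi\models\square\psi_m$ for all $m$. These formulae are our candidate interpolants.

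To describe their failure we use *expressions*, built from observations by concatenation and a unary operator $\sharp$. Set $h(EE'):=h(E)h(E')$ and $h(E^\sharp):=h(E)$. Define a relation $E\vdash(\tau,\tau')$ by three rules.

- (R1) If $h(o)\tau$ is good, then $o\vdash(h(o)\tau,\tau)$.
- (R2) If $E\vdash(\tau,\tau')$ and $E'\vdash(\tau',\tau'')$, then $EE'\vdash(\tau,\tau'')$.
- (R3) If $E\vdash(\tau,\tau)$, $e:=h(E)$ is idempotent and $e^\omega$ is good, then $E^\sharp\vdash(e^\omega,\tau)$.

One may think of $E^\sharp$ as a loop whose exit is approached but not reached. Solutions entering it have a future of type $e^\omega$. Solutions that start in the limit may leave, with a future of type $\tau$.

**Definition 3.** An *obstruction* is a pair of expressions $X\vdash(\tau_0,\tau)$ and $Y\vdash(\tau,\tau)$ such that $Y$ contains $\sharp$, and $uv^\omega$ violates $\varphi'$ when $h(u)=h(X)$ and $h(v)=h(Y)$.

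The next dichotomy is the central step.

**Proposition 2.** There is an integer $m$, computable from $\varphi$ and $\varphi'$, such that $\square\psi_m\models\varphi'$ or an obstruction exists.

### B. Systems without certificates

Let the symbol $\star$ stand for an unspecified initial state. The *prolongation* $\mathcal R$ of $\mathcal H$ is the smallest subset of $(\mathbb R^n\cup\{\star\})\times M\times\mathbb R^n$ with these properties.

- (P1) It contains $(x,h(o),g)$ and $(\star,h(o),g)$ whenever $x\in D_o$ and $g\in G_o(x)$.
- (P2) If it contains $(\xi,\mu,\xi')$ and $(\xi',\mu',\xi'')$, then it contains $(\xi,\mu\mu',\xi'')$.
- (P3) For fixed $\xi$ and $\mu$, the set $\{\xi':(\xi,\mu,\xi')\in\mathcal R\}$ is closed.

**Lemma 2.** Suppose that $\xi_0\in D\cup\{\star\}$ and $(\xi_l,\mu_l,\xi_{l+1})\in\mathcal R$ for all $l\ge0$. Suppose also that the words $u_0u_1\cdots$ with $h(u_l)=\mu_l$ violate $\varphi'$. Then $\mathcal H$ does not satisfy $\varphi'$ robustly and has no continuous certificate for $\varphi'$.

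We call $\mathcal H$ a *counterexample* if $\mathcal H\models\varphi$ and the conclusion of Lemma 2 holds.

**Proposition 3.** If an obstruction exists, then there is a compact counterexample. It has no flows, finitely many logic modes and real variables in $[0,1]$. Its jump maps are finite unions of affine maps on polytopes.

For unbounded systems, let $A_\varphi$ be the set of observations occurring in words of $L$. Let $\psi_0$ be an sc-LTL formula for the words having a nonempty prefix $v$ with $h(v)$ idempotent and $v^\omega\in L$. Ramsey's theorem gives $\square\varphi\models\square A_\varphi\wedge\square\lozenge\psi_0$.

**Proposition 4.** If $\square A_\varphi\wedge\square\lozenge\psi_0\not\models\varphi'$, then there is a counterexample with no flows, finitely many logic modes and two real variables.

### C. Main results

**Theorem 1.** For LTL formulae $\varphi,\varphi'$, the following are equivalent, where $\mathcal H$ ranges over all compact systems satisfying Assumption 1.

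- (i) Every $\mathcal H\models\varphi$ satisfies $\varphi'$ robustly.
- (ii) Every $\mathcal H\models\varphi$ has a continuous certificate for $\varphi'$.
- (iii) Every $\mathcal H\models\varphi$ has a recurrence Lyapunov function certifying $\varphi'$.
- (iv) There is an sc-LTL formula $\psi$ with $\square\varphi\models\square\psi$ and $\square\psi\models\varphi'$.

These conditions are decidable. When they hold, one monitor, computable from $\varphi$ and $\varphi'$, serves in (iii) for all $\mathcal H$.

**Theorem 2.** Theorem 1 remains true when $\mathcal H$ ranges over all systems satisfying Assumption 1, the function in (iii) is required to be global, and (iv) is replaced by:

- (iv′) There are $A\subset O$ and an sc-LTL formula $\psi$ with $\square\varphi\models\square A\wedge\square\lozenge\psi$ and $\square A\wedge\square\lozenge\psi\models\varphi'$.

Taking $\varphi'=\varphi$ gives the classification.

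**Corollary 1.** Under Assumption 1, satisfaction of $\varphi$ implies the existence of a recurrence Lyapunov function certifying $\varphi$ for all compact systems if and only if $\square\varphi\equiv\square\psi$ for some sc-LTL formula $\psi$. It does so for all systems if and only if $\square\varphi\equiv\square A\wedge\square\lozenge\psi$ for some $A$ and some such $\psi$. The same two criteria hold for continuous certificates and for robust satisfaction.

*Remark 1:* These results quantify over classes of systems. A particular system may have a certificate for a formula outside the two classes, and narrower classes of plants may admit more formulae. We claim no complexity bound for the decision procedures.

*Remark 2:* Aperiodicity of $M$ is used only to write the interpolants in sc-LTL. The same proofs cover all $\omega$-regular specifications, with languages accepted by monitors in place of sc-LTL formulae.

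## V. Examples

Let $O=\{o_1,o_2,o_3\}$. The table shows whether a converse theorem holds. Its third row is equivalent to the service-robot formula of [1].

| Formula | Compact systems | All systems |
|---|---|---|
| $\square\neg o_1\wedge\square\lozenge o_2\wedge\square\lozenge o_3$ | yes | yes |
| $\square(o_1\Rightarrow\lozenge o_2)$ | yes | no |
| $\square(\lozenge o_1\wedge\lozenge o_2\wedge(o_2\Rightarrow\bigcirc o_3))$ | yes | no |
| $\square(o_1\Rightarrow\square\neg o_2)$ | no | no |
| $\lozenge\square o_1$ | no | no |
| $\square\lozenge o_1\Rightarrow\square\lozenge o_2$ | no | no |

The positive entries follow from the syntax. A model of $\square A\wedge\square\lozenge\psi$ remains a model when an observation from $A$ is put in front of it. This fails in rows 2 and 3, as $o_1o_3^\omega$ and $o_2(o_1o_2o_3)^\omega$ show.

For row 4, consider three modes and a variable $z\in[0,1]$. The first mode generates $o_1$, sets $z=1$ and passes to the second. The second generates $o_3$ and halves $z$, and may pass to the third only if $z=0$. The third generates $o_2$ forever. The formula holds, but Lemma 2 applies to the word $o_1o_3^ko_2^\omega$ for a suitable $k$.

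For the last two rows, the theorems say exactly what can be retained. Write $\alpha^{[k]}:=\alpha\wedge\bigcirc\alpha\wedge\dots\wedge\bigcirc^{k-1}\alpha$. In either class of systems, the consequences that are always robust are those implied, for some $k$, by
$$
\square\lozenge\,o_1^{[k]}\quad\text{(row 5)},\qquad\qquad\square\lozenge\big(o_2\vee(\neg o_1)^{[k]}\big)\quad\text{(row 6)}. \tag{5}
$$
Indeed, these formulae have the form required in (iv′) and follow from the respective rows. Conversely, take an interpolant $\square\psi$ and a monitor for $\psi$ with $k$ states. The monitor has no reachable nonaccepting cycle whose endless repetition satisfies $\varphi$. So it accepts every model of (5), and (5) implies $\square\psi$. Finally, (5) does not imply the original formulae, as $(o_1^ko_2)^\omega$ and $(o_3^ko_1)^\omega$ show.

## VI. Conclusions

For hybrid systems under Assumption 1, we have identified the LTL formulae whose global satisfaction always has a Lyapunov proof and is always robust. They are the always co-safe formulae on compact state spaces, and recurrence formulae with forbidden observations in general. For any other formula, interpolation describes what can still be guaranteed. The complexity of the two tests and the corresponding classification for linear plants remain open.

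## Appendix

**Proof of Lemma 1.** *Robustness.* For each integer $k\ge1$ there is $\varepsilon_k\in(0,1]$ such that the following hold for $|x|\le k$, $|x'-x|\le\varepsilon_k$, $|d|\le\varepsilon_k$ and $s\in S$.

- $|V_s(x')-V_s(x)|\le1/4$.
- $V_{s_0}(x)<c$ if $x'\in C\cup D$.
- If $s\notin S_{\rm f}$ and $V_s(x)\le c$, then $\langle\nabla V_s(x),f+d\rangle\le-1/2$ for $x'\in C$, $f\in F(x')$, and $V_{\delta(s,o)}(g)\le V_s(x)-3/4$ for $x'\in D_o$, $g\in G_o(x')$.

The first item is uniform continuity. If another item failed for arbitrarily small $\varepsilon_k$, then by Assumption 1(a) a subsequence of violations would converge to a violation of Definition 1.

Choose a continuous $\rho>0$ with $\rho(x)\le\varepsilon_k$ whenever $k-1\le|x|\le k$. By (2), $\mathcal H_\rho$ satisfies the inequalities of Definition 1 with $-1/2$ in place of $-1$.

Run the monitor along a solution to $\mathcal H_\rho$ with infinitely many jumps. The value of $V$ starts below $c$. Until $S_{\rm f}$ is reached, it decreases along flows and drops by at least $1/2$ at each jump. Since $V\ge0$, the monitor accepts. The same holds for each tail, and only observations in $O_{\mathcal H}$ occur. Hence $\mathcal H_\rho\models\varphi'$.

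*Continuous certificate.* Let $c':=\infty$ if $c=\infty$. Otherwise choose $c'<c$ bounding $V_{s_0}$ on the compact set $C\cup D$. Take $Q:=\{q_0,\bot\}\cup(S\setminus S_{\rm f})$, with $q_0$ initial and all other states accepting.

The states $q_0$ and $\bot$ loop on every observation, and $q_0$ moves to $\bot$ on observations outside $O_{\mathcal H}$. On $o$, the state $q_0$ may also move to $\delta(s_0,o)$, and $s$ moves to $\delta(s,o)$, provided the target is not in $S_{\rm f}$. This automaton accepts all words violating $\varphi'$.

Set $P_{q_0}:=C\cup D$, $W_{q_0}:=0$, $P_\bot:=\emptyset$, $P_s:=\{V_s\le c'\}$ and $W_s:=V_s$. Definition 2 follows from (3) and from $G_o(D_o)\subset C\cup D$, which Assumption 1(b) implies. $\square$

**Proof of Proposition 1.** Take a monitor with all states reachable, for $\psi$ in case (a) and for $\lozenge\psi$ in case (b). Form the product with state $(s,x)\in\mathbb R^{1+n}$. It has flow set $(S\setminus S_{\rm f})\times C$ and jump set $(S\setminus S_{\rm f})\times D$. The component $s$ is constant during flows and becomes $\delta(s,o)$ at a jump labelled $o$. The product satisfies the hybrid basic conditions.

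The point $\mathcal K:=\{(-1,0)\}$ has positive distance from $S\times\mathbb R^n$, so it is vacuously locally pre-asymptotically stable. By Assumption 1(b), solutions to the product with finitely many jumps are bounded and not complete. Hence the set $\Omega$ of Fact 1 consists of the points from which no solution has infinitely many jumps.

The function $\Lambda$ is bounded away from zero on $\Omega\cap(S\times\mathbb R^n)$. For a suitable constant $\kappa_0$, the functions $\tilde V_s:=\log\Lambda(s,\cdot)+\kappa_0$ are therefore nonnegative and smooth on $\Omega_s:=\{x:(s,x)\in\Omega\}$. They have compact sublevel sets and satisfy (3) on $\Omega_s$.

(a) All generated words are accepted from $s_0$, so $C\cup D\subset\Omega_{s_0}$. Choose a finite $c>0$ with $\tilde V_{s_0}<c$ on $C\cup D$. Let $\kappa$ be smooth, nondecreasing, the identity on $[0,c+1]$ and constant on $[c+2,\infty)$. Define $V_s:=\kappa\circ\tilde V_s$ on $\Omega_s$ and extend it by that constant. It is smooth, because it is constant outside a compact subset of $\Omega_s$. It agrees with $\tilde V_s$ near every point of $\{V_s\le c\}$. Forward invariance of $\Omega$ now gives (3).

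(b) Every state $s$ is reached by some word $u$, and $w\models\lozenge\psi$ implies $uw\models\lozenge\psi$. So all generated words are accepted from every $s$, and $\Omega_s=\mathbb R^n$. Take $V_s:=\tilde V_s$ and $c=\infty$. By Assumption 1(b), each $o\in O_{\mathcal H}$ begins a generated word, so $O_{\mathcal H}\subset A$. Thus the formula is certified. $\square$

**Proof of Proposition 2.** In a word $w$ with a Ramsey split, a *window* is a sequence $0<q_0<\dots<q_K$ of consecutive positions of one class such that $h(w[0,q_0))e^\omega$ is good, where $e$ is the idempotent of the class. We first fix $m$.

**Lemma 3.** There is a computable $m$ such that every Ramsey split of height $N$ of every model of $\psi_m$ contains a window.

*Proof.* Let $Z$ be the set of finite words all of whose Ramsey splits of height $N$ contain a window. This condition is expressible in monadic second-order logic, so $Z$ is effectively regular. Also $ZO^*\subset Z$.

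Every $w\in L$ has a prefix in $Z$. Otherwise, König's lemma gives a Ramsey split of $w$ without windows. But the highest level that occurs infinitely often gives an infinite class. For any position $q_0>0$ of this class, $h(w[0,q_0))e^\omega$ is the type of $w$, which is good. This yields a window, a contradiction.

Let $m$ be the number of states of a deterministic automaton for $Z$, and consider a prefix as in (4). For some $0\le a<b\le m$, the words $uv_1\cdots v_a$ and $uv_1\cdots v_b$ lead to the same state. The word $uv_1\cdots v_a(v_{a+1}\cdots v_b)^\omega$ is in $L$. Hence $uv_1\cdots v_a(v_{a+1}\cdots v_b)^r\in Z$ for large $r$, and so $uv_1\cdots v_a\in Z$. $\square$

Suppose now that $w$ satisfies $\square\psi_m$ and violates $\varphi'$. Fix a Ramsey split of $w$ of height $N$. Applying Lemma 3 to the suffix at $i$ gives consecutive positions $i<q_0(i)<\dots<q_K(i)$ of one class, with idempotent $e(i)$, which we call the window of $i$. Since $e\,e^\omega=e^\omega$ and $L$ is closed under suffixes,
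$$
h(w[p,q))\,e(i)^\omega\ \text{ is good whenever $q$ is in the window of $i$ and } i\le p\le q. \tag{6}
$$
Let $\beta(p):=\max_{i\le p}q_K(i)$.

*Step 1: runs.* A *run* on $[i,j']$ consists of types $\tau_i,\dots,\tau_{j'}$ and a family $\mathcal I$ of intervals $[a,b)$ with $i\le a<b\le j'$. With $\sigma_p:=h(w_p)\tau_{p+1}$, we require:

- (I1) The two ends of each interval lie in one class, at most $K$ steps apart in that class. Intervals of the same class are disjoint.
- (I2) All $\tau_p$ and $\sigma_p$ are good, and $\tau_p=\sigma_p$ if no interval starts at $p<j'$.
- (I3) If $[a,b)\in\mathcal I$ and $e=h(w[a,b))$, then $\sigma_a=\tau_b$ and $\tau_a=e^\omega$.
- (I4) For each $p\in[i,j']$, either $j'\le\beta(p)$ or some interval starts in $[p,\beta(p)]$.

By (I1), at most one interval starts at each position. An interval starting strictly inside $[a,b)$ has a lower level, so it ends before $b$. Thus any two intervals are nested or disjoint.

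Let $p<p'$, and suppose that no interval starting in $[p,p')$ ends after $p'$. Apply $\sharp$ to the factors of $w[p,p')$ given by the intervals it contains. This yields an expression $E[p,p')$ with
$$
E[p,p')\vdash(\tau_p,\tau_{p'}),\qquad h(E[p,p'))=h(w[p,p')). \tag{7}
$$
This follows by induction on the length. For $[a,b)\in\mathcal I$, the expression under the $\sharp$ has the pair $(\sigma_a,\tau_b)=(\tau_b,\tau_b)$, so (R3) gives $(\tau_a,\tau_b)$. The remaining letters are handled by (R1) and (R2).

*Step 2: for every $j$ there is a run on some $[0,j']$ with $j'\ge j$.* We construct a run on $[i,j']$ for $i=j,j-1,\dots,0$. Let $q_0,\dots,q_K$ be the window of $i$ and $e:=e(i)$.

If $i=j$, or if $q_K$ exceeds the current $j'$, start afresh. Set $j':=q_K$, $\mathcal I:=\emptyset$ and $\tau_p:=h(w[p,j'))e^\omega$. By (6), this is a run.

Otherwise, the window lies in the current run on $[i+1,j']$. There are two cases.

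- Some interval starts at a position $q$ of the window. Then $\tau_q=e^\omega$.
- No interval starts at a position of the window. Since there are only $K$ types, $\tau_q=\tau_{q'}$ for some $q<q'$ in the window, and $\sigma_q=\tau_q$. Add $[q,q')$ to $\mathcal I$ and change $\tau_q$ to $e^\omega$.

In both cases, delete all intervals starting before $q$, and set $\tau_p:=h(w[p,q))e^\omega$ for $i\le p<q$.

Property (I1) holds because, in the second case, the other remaining intervals of this class start after $q_K$. Property (I2) follows from (6). Property (I3) holds for the new interval by construction and is unaffected for the others. For (I4), positions $p\le q$ can use the interval starting at $q\le\beta(i)\le\beta(p)$, and positions $p>q$ keep their previous witnesses.

*Step 3: the obstruction.* Let $r_0<r_1<\cdots$ be the positive positions of the infinite class of the split. Call a position *uncovered* if it is not strictly inside an interval. Only intervals of this same class can cover an $r_k$. By (I1), any $K+1$ consecutive $r_k$ within a run include an uncovered one.

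Choose blocks $J_0,\dots,J_K$, each of $K+1$ consecutive $r_k$, with $\min J_{l+1}>\beta(\max J_l)$. Take a run from Step 2 with $j>\max J_K$, and pick an uncovered position in each block. Two of them, $r<r'$, have the same type $\tau$.

By (7), $X:=E[0,r)\vdash(\tau_0,\tau)$ and $Y:=E[r,r')\vdash(\tau,\tau)$. Since $\beta(r)<r'<j'$, (I4) shows that $Y$ contains $\sharp$. The word $w$ is $w[0,r)$ followed by factors whose images all equal $h(Y)$, and it violates $\varphi'$. Hence $(X,Y)$ is an obstruction. $\square$

**Proof of Lemma 2.** *Perturbations.* It suffices to consider $\rho\le1$. Let $\mathcal R_1$ contain $(\xi,\mu,\xi')$ if, for every such $\rho$, a finite sequence of jumps of $\mathcal H_\rho$ leads from $\xi$ to $\xi'$ and generates a word in $h^{-1}(\mu)$. For $\xi=\star$, the sequence may start anywhere. Clearly $\mathcal R_1$ has (P1) and (P2).

For (P3), let $(\xi,\mu,\xi_k')\in\mathcal R_1$ and $\xi_k'\to\xi'$. Use sequences of jumps of $\mathcal H_{\rho/2}$. The last jump of the $k$-th sequence lands at $\xi_k'\in\mathbb B(g_k,\rho(g_k)/2)$, with $g_k$ as in (2). The $g_k$ are bounded, so $\rho(g_k)$ is bounded away from zero. For large $k$ we get $\xi'\in\mathbb B(g_k,\rho(g_k))$, so in $\mathcal H_\rho$ this jump can land at $\xi'$.

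Hence $\mathcal R\subset\mathcal R_1$, and every $\mathcal H_\rho$ generates a word violating $\varphi'$.

*Certificates.* Suppose that a continuous certificate exists. For a path of its automaton, let $\iota=1$ if it takes a transition out of an accepting state, and $\iota=0$ otherwise. Say that $u\in O^+$ *links* $\xi$ to $\xi'$ if the following hold for every path labelled $u$, from $q$ to $q'$.

- If $\xi\in P_q$, or if $\xi=\star$ and $q\in Q_0$, then $\xi'\in P_{q'}$.
- If $\xi\in P_q$ and $q,q'$ are in the same strongly connected component, then $W_{q'}(\xi')\le W_q(\xi)-\iota$.

Let $\mathcal R_2$ contain $(\xi,\mu,\xi')$ if some $u\in h^{-1}(\mu)$ links $\xi$ to $\xi'$. It has (P1) by Definition 2, and (P2) by splitting paths. For fixed $u$ and $\xi$, the set of linked points $\xi'$ is closed. This set depends on $u$ only through the triples $(q,q',\iota)$ of its paths, and there are finitely many sets of triples. So (P3) holds and $\mathcal R\subset\mathcal R_2$.

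Choose $u_l\in h^{-1}(\mu_l)$ linking $\xi_l$ to $\xi_{l+1}$. The word $u_0u_1\cdots$ violates $\varphi'$, so it has an accepting run. Let $q_l$ be the state of this run before $u_l$. Then $\xi_l\in P_{q_l}$ for $l\ge1$. The run eventually stays in one strongly connected component. From then on, $W_{q_l}(\xi_l)$ is nonincreasing and drops by at least $1$ infinitely often. This contradicts $W\ge0$. $\square$

**Proof of Proposition 3.** We read expressions as programs. Each occurrence of $\sharp$ is a loop with its own variable in $[0,1]$. An expression is executed with a *threshold* $\theta$, as follows.

- $o$ generates $o$.
- $EE'$ executes $E$ and then $E'$, both with threshold $\theta$.
- $E^\sharp$, with variable $z$, sets $z:=1$ and executes $E$ with threshold $z$. After each such *round*, it may leave the loop if $z\le\theta$. It may halve $z$ and start another round if $z\ge\theta$.

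The system $\mathcal H$ executes $X$ once and then $Y$ repeatedly, with threshold $0$. Its logic mode is the occurrence of the letter to be generated next. A jump generates this letter and performs all tests and assignments up to the next letter. We take $C=\emptyset$, and let $D$ contain all modes with all values of the variables in $[0,1]$. All guards are closed and a jump is always possible. So $\mathcal H$ satisfies Assumption 1 and has the stated form.

An *execution* of $E$ starts at any letter of $E$, with any values of the variables, and continues until it leaves $E$ or forever. It is *fresh* if it starts at the beginning of $E$, including the initial assignments. The threshold of $E$ does not change during an execution.

**Lemma 4.** Let $E\vdash(\tau,\tau')$.

(A) A finite execution generates a suffix of a word in $h^{-1}(h(E))$, and a whole such word if it is fresh. Fresh executions with $\theta>0$ are finite.

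(B) Consider a fresh execution with $\theta=0$. If $E$ contains $\sharp$, it is infinite and generates a word of type $\tau$. Otherwise it generates a finite word $u$ with $h(u)\tau'=\tau$.

(C) Every infinite execution generates a word in $L$. Every finite execution with $\theta=0$ generates a word $u$ with $h(u)\tau'$ good.

*Proof.* We use induction on the derivation. Rule (R1) is immediate.

For (R2), claims (A) and (B) follow by concatenation. In (C), an execution that stays within one factor is covered by induction. Any other is a finite execution of the first factor followed by a fresh execution of the second. If $\theta>0$, it is finite by (A) and there is nothing to prove. If $\theta=0$, combine (C) for the first factor with (B) for the second.

For (R3), let $E=E_1^\sharp$ with variable $z$, where $E_1\vdash(\tau',\tau')$, $e=h(E_1)$ and $\tau=e^\omega$. All rounds after the first are fresh. The first part of (A) follows from $e^2=e$.

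In a fresh execution of $E$, the variable $z$ takes the positive values $1,1/2,1/4,\dots$. So every round is finite and has image $e$. If $\theta>0$, the loop must eventually be left, which completes (A). If $\theta=0$, it is never left and the word has type $e^\omega$, which gives (B).

For (C), an execution with infinitely many rounds generates a suffix of a word of the good type $e^\omega$. An execution whose first round is infinite is covered by induction. Two cases remain: a later round is infinite, or the execution is finite and $\theta=0$. In both, $z=0$ in the last round, by (A) or by the exit test respectively. Halving preserves positivity, so $z=0$ in all rounds.

By induction, the first round then generates a word $u$ with $h(u)\tau'$ good. By (B), each later finite round maps the type $\tau'$ to itself, and an infinite round has type $\tau'$. This proves (C). $\square$

Since $Y$ contains $\sharp$, a fresh execution of $Y$ with threshold $0$ never ends. Every maximal solution is therefore an infinite execution of $XY$ or of $YY$, and (R2) applies to both expressions. By (C), $\mathcal H\models\varphi$.

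It remains to apply Lemma 2. Let $E^\sharp$ be an outermost loop, freshly entered at the state $\xi$, and let $o$ be its last letter. Follow a solution from $\xi$. For $k\ge2$, let $\xi^k$ be the state just before the jump that ends round $k$, and let $u_k$ be the word generated so far. Then $h(u_ko)=h(E)$.

That jump leaves all inner loops enclosing the last letter. So at $\xi^k$, the variables of all loops enclosing this letter are at most $2^{1-k}$. Along a subsequence, $h(u_k)$ is constant and $\xi^k$ converges to a state $\xi^\infty$ at which all these variables vanish. From $\xi^\infty$, a jump labelled $o$ can leave $E^\sharp$.

By (P1)–(P3), $(\xi,h(E),\xi')\in\mathcal R$, where $\xi'$ is a fresh start of the next outermost factor. Letters outside loops give such triples by (P1). Chaining these triples along $XYY\cdots$ and using Definition 3, we meet the hypotheses of Lemma 2. $\square$

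**Proof of Proposition 4.** Let $w$ satisfy $\square A_\varphi\wedge\square\lozenge\psi_0$ and violate $\varphi'$. It contains infinitely many disjoint factors $v$ with $h(v)$ idempotent and $v^\omega\in L$. Applying Ramsey's theorem to their starting positions gives such a factor $v$ and nonempty words $u,y$ over $A_\varphi$ for which $u(vy)^\omega$ violates $\varphi'$.

Build a labelled graph with a distinguished node $q_*$ and three otherwise disjoint parts:

- a cycle at $q_*$ labelled $v$, whose edges are called *exact*;
- a second cycle at $q_*$ labelled $vyv$, whose edges are called *lossy*;
- a path labelled $uv$ from a starting node to $q_*$, whose edges are also lossy.

The state is $(q,z,r)$, with $q$ a node, $z\ge0$ and $r\in[0,1]$. There are no flows. An edge can be taken only if $r=0$. It generates its label and selects any $z^+\in[0,z+1]$. It sets $r^+=0$ if it is exact, and $r^+=1/(1+z)$ if it is lossy.

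At each node entered by a lossy edge, the system may also abandon the graph, whatever the value of $r$. It then generates a fixed ultimately periodic word through additional logic modes, leaving $z$ and $r$ unchanged. This word is:

- $v^\omega$ at $q_*$;
- $v^\omega$ without its first letter at the node following $q_*$ on the second cycle;
- at any other such node, a word $w_o$ with $ow_o\in L$, where $o$ labels the incoming edge.

The word $w_o$ exists because $o\in A_\varphi$ and $L$ is $\omega$-regular and closed under suffixes. The resulting system satisfies Assumption 1.

After a lossy edge we have $r>0$, so the graph must be abandoned. A maximal solution starting on the exact cycle therefore generates a suffix of $v^\omega$. Any other generates a suffix of $v^\omega$ or of some $ow_o$. Here we use that the lossy edges into $q_*$ carry the last letter of $v$. Hence $\mathcal H\models\varphi$.

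Say that $(\xi,\mu)$ *fills* a node $q$ if $(\xi,\mu,(q,z,0))\in\mathcal R$ for all $z\ge0$. Suppose that it does, and that a lossy edge labelled $o$ leads from $q$ to $q'$. Then
$$
\big(\xi,\ \mu h(o),\ (q',z',1/(1+z))\big)\in\mathcal R\qquad\text{for all }z\ge z'\ge0 .
$$
Letting $z\to\infty$, (P3) shows that $(\xi,\mu h(o))$ fills $q'$. The same argument applies to the first edge of the initial path with source $\star$. So $(\star,h(uv))$ fills $q_*$.

Let $\xi_*:=(q_*,0,0)$. Repeating the exact cycle reaches every value of $z$, and $h(v)$ is idempotent, so $(\xi_*,h(v))$ fills $q_*$. Following the second cycle then gives $(\xi_*,h(vvyv),\xi_*)\in\mathcal R$.

The word $uv(vvyv)^\omega=u(vvvy)^\omega$ violates $\varphi'$, because $h(vvvy)=h(vy)$. Lemma 2 applies with $\xi_0=\star$ and $\xi_l=\xi_*$ for $l\ge1$. $\square$

**Proof of Theorems 1 and 2 and of Corollary 1.** Proposition 1 shows that (iv), respectively (iv′), implies (iii), with a monitor depending only on the interpolant. Lemma 1 shows that (iii) implies (i) and (ii).

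In the compact case, (i) or (ii) excludes a counterexample. By Proposition 3 there is no obstruction, so Proposition 2 gives $\square\psi_m\models\varphi'$. Together with $\square\varphi\models\square\psi_m$, this is (iv). In the general case, (i) or (ii) and Proposition 4 give (iv′) with $A_\varphi$ and $\psi_0$.

In each case the conditions are thus equivalent to one computable LTL entailment, which is decidable [5]. When it holds, it also provides the interpolant and hence the monitor.

For the corollary, take $\varphi'=\varphi$. The models of an interpolant are closed under suffixes, so it entails $\varphi$ if and only if it entails $\square\varphi$. Hence (iv) and (iv′) become the stated equivalences. If the second equivalence fails, the counterexample of Proposition 4 has no recurrence Lyapunov function certifying $\varphi$, global or not. Indeed, the robustness part of the proof of Lemma 1 holds for every level $c$ without compactness. $\square$

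## References

[1] A. Bisoffi and D. V. Dimarogonas, "Satisfaction of linear temporal logic specifications through recurrence tools for hybrid systems," arXiv:2011.07149, 2020.

[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton Univ. Press, 2012.

[3] A. Subbaraman and A. R. Teel, "On the equivalence between global recurrence and the existence of a smooth Lyapunov function for hybrid systems," *Systems Control Lett.*, vol. 88, pp. 54–61, 2016.

[4] C. Cai, A. R. Teel, and R. Goebel, "Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets," *IEEE Trans. Automat. Control*, vol. 53, no. 3, pp. 734–748, 2008.

[5] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[6] A. Bisoffi and D. V. Dimarogonas, "A hybrid barrier certificate approach to satisfy linear temporal logic specifications," arXiv:2011.11464.

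[7] H. Han and R. G. Sanfelice, "Linear temporal logic for hybrid dynamical systems: Characterizations and sufficient conditions," arXiv:1807.02574.

[8] V. Murali, A. Trivedi, and M. Zamani, "Closure certificates," in *Proc. HSCC*, 2024.

[9] Y. Meng and J. Liu, "Lyapunov-barrier characterization of robust reach-avoid-stay specifications for hybrid systems," arXiv:2211.00814.

[10] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

[11] M. Y. Vardi, "Verification of concurrent programs: The automata-theoretic framework," *Ann. Pure Appl. Logic*, vol. 51, 1991.

[12] A. Abate, M. Giacobbe, S. Ichtchenko, and D. Roy, "Complete ω-regular supermartingale certificates," arXiv:2605.21134, 2026.

[13] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713, 2026.

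[14] Z. Manna and A. Pnueli, "A hierarchy of temporal properties," in *Proc. PODC*, 1990.

[15] O. Kupferman and S. Sickert, "Certifying inexpressibility," arXiv:2101.08756.

[16] T. Place and M. Zeitoun, "Separating regular languages with first-order logic," arXiv:1402.3277.

[17] I. Simon, "Factorization forests of finite height," *Theoret. Comput. Sci.*, vol. 72, 1990.

[18] T. Colcombet, "Factorization forests for infinite words and applications to countable scattered linear orderings," *Theoret. Comput. Sci.*, vol. 411, 2010.

[19] I. Simon, "On semigroups of matrices over the tropical semiring," *RAIRO Inform. Théor. Appl.*, vol. 28, 1994.

[20] J. Auslander, "Generalized recurrence in dynamical systems," *Contrib. Differential Equations*, vol. 3, 1964.

[21] V. Diekert and P. Gastin, "First-order definable languages," in *Logic and Automata: History and Perspectives*. Amsterdam Univ. Press, 2008.

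[22] E. Chang, Z. Manna, and A. Pnueli, "Characterization of temporal property classes," in *Proc. ICALP*, 1992.

[23] A. Cimatti, L. Geatti, N. Gigante, A. Montanari, and S. Tonetta, "A first-order logic characterization of safety and co-safety languages," arXiv:2209.02307.

[24] O. Kupferman and M. Y. Vardi, "Model checking of safety properties," *Formal Methods Syst. Des.*, vol. 19, 2001.
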